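\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{Algorithmic Thinking with Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reasoning algorithm improves the answers of a language model by feeding earlier solutions back to it. We ask what such an algorithm can achieve if it may keep only $m$ solutions at a time. We answer this in the oracle model of Bateni, Cohen-Addad, Gu, Lattanzi, Meierhans and Mohri.

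For every decaying model and every $m$, we determine the optimal success probability exactly. In the uniform model, the sliding window, which is known to be suboptimal, turns out to be the best algorithm for its memory.

For a class that includes the non-degenerate uniform models, we also determine the trade-off between memory, oracle calls and error, up to polylogarithmic factors in memory and calls. On a logarithmic scale it is a convex polygonal curve with infinitely many pieces. In particular, a polynomial saving over the branching algorithm is possible if and only if the memory is polynomial in the inverse error.
\end{abstract}

\section{Introduction}

Large language models (LLMs) often answer a hard question better after reading several of their own attempts at it. Methods such as Recursive Self-Aggregation \cite{RSA} repeat this step many times on a population of candidate solutions. Bateni et al.\ \cite{ATT} model the LLM in such a method as an oracle whose chance of being correct depends on the correctness of the solutions it is shown. A reasoning algorithm never sees which solutions are correct. It only decides which outputs go into which contexts.

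The algorithms in \cite{ATT} differ greatly in how much they remember. The sliding window keeps the last few solutions. It is shown there to stall below the optimal success probability, and the loss is attributed to correlations between the solutions it reuses. The branching algorithm uses each solution once. Evaluated depth first, it gets within $\eps$ of the optimum while holding $O(\log(1/\eps))$ solutions. The genetic algorithm can need far fewer calls, but its analysis requires a population of size polynomial in $1/\eps$.

This suggests treating the number of stored solutions, which we call \emph{memory}, as a resource. Could a better schedule beat the sliding window with the same storage? Is a large population necessary for saving calls? More generally:
\begin{center}
\emph{How well, and how quickly, can an algorithm reason if it keeps only $m$ solutions at a time?}
\end{center}
Unlike in classical computation, a discarded value cannot be recomputed here, because repeating a call produces a new sample. Any solution that is to be reused must stay in memory until then.

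\subsection{Our Results}

In Section~\ref{sec:opt}, we give a recursion for the optimal success probability with memory $m$ and unlimited calls (Theorem~\ref{thm:exact}). It is exact for every decaying model and every $m$. The optimum is approached by an unbalanced tree, so passing a solution to several calls never raises it.

In Section~\ref{sec:conv}, we determine the number $N(\eps,m)$ of calls needed to get within $\eps$ of the unrestricted optimum with memory $m$ (Theorem~\ref{thm:tradeoff}). The result holds for \emph{regular} models (Definition~\ref{def:regular}), which include all uniform models with $0<p<q<1$ and $k\ge2$. Let $\alpha$ be the exponent for which the branching algorithm needs $\eps^{-1/\alpha+o(1)}$ calls, and let $r=(1+\alpha)/(1+2\alpha)$. The task becomes feasible at a memory threshold of order $\log(1/\eps)$, which we locate up to an additive constant. Above it,
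\[
N(\eps,m)\;\approx\;\max_{j=1,2,3,\ldots}\ \frac{\eps^{-(1-r^j)/\alpha}}{m^{\,j-1+r-r^j}},
\]
up to polylogarithmic factors in $N$ and $m$. The lower bound holds for all reasoning algorithms. The upper bound is attained by an explicit deterministic one.

For example, take the uniform model with $(p,q,k)=(1/8,5/8,2)$, where $\alpha=1$. The bounds in \cite[Section~5]{ATT} are $\eps^{-1+o(1)}$ calls for the branching algorithm and $\eps^{-2+o(1)}$ for the genetic algorithm. With memory $\eps^{-\sigma}$, the optimal number of calls is $\eps^{-\nu+o(1)}$, where
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccc}
\sigma & [\frac{2}{11},\infty) & [\frac{4}{31},\frac{2}{11}] & [\frac{8}{89},\frac{4}{31}] & \cdots & \to0\\ \hline
\nu & \frac13 & \frac{5-11\sigma}{9} & \frac{19-64\sigma}{27} & \cdots & \to1
\end{array}
\]

Sections~\ref{sec:uniform} and~\ref{sec:decay} apply the exact recursion to specific models. In the uniform model, the sliding window is optimal for its memory. Under exponential or polynomial decay, boosting a small success probability $p$ to a constant takes memory $\Theta(\log(1/p))$.

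\subsection{Technical Overview}

We track the probability that all solutions in a set are wrong. It satisfies a linear recurrence, which either deletes the newest solution of the set or replaces it by its context. Starting from the output, every set that arises is stored in memory at some moment, so it has at most $m$ elements. This gives an upper bound on the success probability, and a depth-first algorithm matches it.

\paragraph{Collisions.} To count calls, we follow paths backwards from the output. Two paths that split at depth $a$ and meet again at depth $b$ create correlation. For a given target error, this is affordable on a large scale only when $b\ge\psi(a)$, where $\psi$ is an affine function of slope $r$.

\paragraph{Memory.} Our algorithm runs about $m$ subcomputations side by side and merges their inputs as soon as $\psi$ permits. This saves a factor of about $m$ and frees the memory, so the saving can be repeated further down. The index $j$ above counts these phases. For the lower bound, we record the time scale of each step of a typical path. At most $m$ solutions survive any given moment, so a path without early collisions must descend through the time scales at a certain rate. Iterating this gives the same formula.

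\subsection{Other Models of Memory and Reuse}

The closest work is \cite{ATT}, which finds the optimal success probability with unlimited resources and with bounded depth. It does not study memory, and its convergence rates concern particular algorithms. Azarmehr, Behnezhad and Ghafari \cite{CaT} model test-time computation as a Markov chain with rewinding. Their states are observable, and two stored states suffice for optimality. Zhao et al.\ \cite{Harness} give call--space trade-offs for LLM agents in a setting where intermediate values can be recomputed.

Amplifying probabilities by iterating a small gadget goes back to Moore and Shannon \cite{MS} and Valiant \cite{Val}. Hoory, Magen and Pitassi \cite{HMP} showed that reuse makes such constructions smaller. The effect of finite layer widths is studied in \cite{PPV} for iterated threshold constructions and in \cite{MMP} for broadcasting a bit.

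Our memory measure is the register count of a computation without recomputation \cite{Sethi}. Giving each successive subtree one register fewer is the classical way to evaluate an expression \cite{SU}. In that literature the graph is given, while here it is ours to design. We also borrow three standard tools: the set-valued duality for additive processes \cite{Harris}, the Koenigs linearization of a map at an attracting fixed point \cite{Koenigs}, and the hierarchical cutting of a time line used in data structure lower bounds \cite{PD}. We prove the forms that we need.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Decaying model.} We use the definitions of \cite{ATT}. Every solution is correct or wrong. A \emph{decaying model} is given by functions $f,g:\mathbb{Z}_{\ge0}\to[0,1]$ with $f\ge g$. Given all earlier outputs, the oracle $\calA$ answers a context of size $j$ correctly with probability $f(j)$ if the context contains a correct solution, and with probability $g(j)$ otherwise. The \emph{uniform model} with parameters $(p,q,k)$ has $g\equiv p$, $f(j)=q$ for $j\le k$, and $f(j)=p$ for $j>k$.

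\paragraph{Reasoning algorithm.} An algorithm with $n$ calls is a sequence $(S_1,\ldots,S_n)$. Here $S_t$ lists the indices in $[t-1]=\{1,\ldots,t-1\}$ whose solutions form the context of call $t$. The output is solution $n$. A list may repeat an index, as in the sampling algorithms of \cite{ATT}, and $|S_t|$ counts repetitions. If $f$ and $g$ are non-increasing on the positive integers, deleting repetitions does no harm.

\begin{definition}[Memory]
For $0\le t<n$, let $M_t$ be the set of indices $i\le t$ that occur in some $S_{t'}$ with $t'>t$. Let $M_n=\{n\}$. The \emph{memory} of the algorithm is $\max_t|M_t|$.
\end{definition}

Thus a call may overwrite one of its own inputs. Our impossibility results also hold for randomized algorithms with worst-case bounds on calls and memory, by fixing their best random choices.

\paragraph{Joint failure.} For $X\subseteq[n]$, let $u(X)$ be the probability that all solutions indexed by $X$ are wrong, with $u(\emptyset)=1$. Let $t=\max X$, $Y=X\setminus\{t\}$ and $j=|S_t|$. Conditioning on the first $t-1$ calls gives
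\begin{equation}\label{eq:dual}
u(X)=(1-f(j))\,u(Y)+(f(j)-g(j))\,u(Y\cup S_t).
\end{equation}

\paragraph{Regular models.} The convergence analysis concerns models with a single best context size.

\begin{definition}[Regular Model]\label{def:regular}
Suppose that $k\ge2$, and that $p=g(k)$ and $q=f(k)$ satisfy $0<p<q<1$. Let $z\in(0,1)$ be the unique fixed point in $[0,1]$ of the convex map $G(y)=1-q+(q-p)y^k$. The model is \emph{regular} with context size $k$ if there is a $\delta>0$ such that
\begin{equation}\label{eq:gap}
1-f(j)+(f(j)-g(j))z^j\ge(1+\delta)z\qquad\text{for all }j\ne k.
\end{equation}
\end{definition}

Uniform models with $0<p<q<1$ and $k\ge2$ are regular, because the left side of \eqref{eq:gap} is then at least $1-q+(q-p)z^{k-1}>z$. That side is always at most $1$, so $1/z\ge1+\delta$. In a regular model, \eqref{eq:dual} and induction on $\max X$ give
\begin{equation}\label{eq:product}
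u(X)\ge z^{|X|}.
\end{equation}
So no algorithm succeeds with probability above $x^*=1-z$, which is the limit reached by the branching algorithm \cite[Section~4]{ATT}. The \emph{error} of an algorithm is $x^*$ minus its success probability.

\paragraph{Notations.} We write $\log$ for the natural logarithm and $\lg$ for the logarithm to base $k$. For a regular model, put
\[
\theta=(q-p)z^{k-1},\qquad \lambda=k\theta=G'(z),\qquad \alpha=\lg\frac1\lambda,\qquad \beta=1+2\alpha,\qquad r=\frac{1+\alpha}{\beta}.
\]
Convexity and $G(1)<1$ give $\lambda<1$, so $\alpha>0$ and $1/2<r<1$. Note that $\theta=k^{-1-\alpha}$ and $1-\theta=(1-q)/z$. Let $\rho$ be the unique solution in $(0,1)$ of $\theta\sum_{i=0}^{k-1}\rho^{-i}=1$. Constants in $O(\cdot)$ depend only on the model.

\section{Reasoning Algorithms}\label{sec:alg}

We use two algorithms.
\begin{enumerate}
\item \underline{Stack Algorithm (Algorithm~\ref{alg:stack}):} A branching algorithm pruned to fit into memory $m$. It is optimal when calls are unlimited.
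\item \underline{Batch Algorithm (Algorithm~\ref{alg:batch}):} A branching algorithm in which distant parts of the tree share calls. It uses additional memory to save calls.
\end{enumerate}

\paragraph{Stack algorithm.} Fix context sizes $k_1,k_2,\ldots\ge0$. The size $k_m$ is used when $m$ memory slots are available.

\begin{algorithm}[h]
\caption{\textsc{Stack}$(L,m)$}\label{alg:stack}
\If{$L=0$ or $k_m=0$}{\Return $\calA(\emptyset)$}
\For{$i=0,\ldots,\min(k_m,m)-1$}{$s_i\gets\textsc{Stack}(L-1,m-i)$}
Let $C$ list these solutions, padded to size $k_m$ with copies of $s_0$\\
\Return $\calA(C)$
\end{algorithm}

While computing $s_i$, the algorithm holds $i$ other solutions. Its memory is therefore at most $m$ by induction. Let $y_{L,m}$ be its failure probability, and put $y_{L,m}=1$ for $m\le0$. The $s_i$ are independent, so for $L,m\ge1$,
\begin{equation}\label{eq:stack}
y_{L,m}=1-f(k_m)+(f(k_m)-g(k_m))\prod_{i=0}^{k_m-1}y_{L-1,m-i}.
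\end{equation}

\paragraph{Batch algorithm.} The calls of a $k$-ary branching algorithm correspond to words over $[k]$. The empty word is the output, and the context of $w$ is $w1,\ldots,wk$. We merge calls by forgetting some letters of long words.

Fix an integer $\mu\ge1$ and an integer-valued \emph{expiry function} $e$ on the positive integers with
\begin{equation}\label{eq:expiry}
e(d)\ge d+\mu,\qquad e(d+1)-e(d)\in\{0,1\}.
\end{equation}
Let $a_0=\mu$, $a_{i+1}=e(a_i)$ and $c_i=a_i-\mu$. The \emph{blocks} are the intervals $Z_i=\{c_i+1,\ldots,a_i\}$ for $i\ge0$. By \eqref{eq:expiry}, they are disjoint and $e(Z_i)\subseteq Z_{i+1}$. Positions outside all blocks are \emph{free}.

A position $d$ is \emph{forgotten at length $b$} if it lies in a block and $e(d)\le b$. The other positions in $[b]$ are \emph{remembered}. Two words of length $b$ are \emph{equivalent} if they agree at all remembered positions.

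Choose a depth $D\in\{a_0,a_1,\ldots\}$. The batch algorithm makes one call for each equivalence class $[w]$ of words of length at most $D$. Its context is empty if $|w|=D$, and is $[w1],\ldots,[wk]$ otherwise. This is well defined because forgotten positions stay forgotten.

It remains to order the calls. For $a_i\le b\le c_{i+1}$, the remembered block positions are exactly $Z_i$. For such $b\le D$ and an assignment $\omega$ of letters to the free positions in $[b]$, the \emph{batch} $(b,\omega)$ consists of the $k^\mu$ classes of length $b$ that agree with $\omega$.

For $c_{i+1}\le b\le a_{i+1}$, a \emph{row} consists of all classes of length $b$ with prescribed letters at the free positions and at the remembered positions of $Z_i$. It has $k^{b-c_{i+1}}\le k^\mu$ members. If $b<a_{i+1}$, all their contexts lie in a single row of length $b+1$, which we call its parent. For fixed free letters $\omega$, the rows therefore form a tree of height $\mu$. Its root is the batch $(a_{i+1},\omega)$, and its leaves are the individual members of the batch $(c_{i+1},\omega)$.

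\begin{algorithm}[h]
\caption{\textsc{Batch}$(b,\omega)$}\label{alg:batch}
\uIf{$b=D$}{Make the $k^\mu$ calls of the batch with empty context}
\uElseIf{position $b+1$ is free}{
Run \textsc{Batch}$(b+1,\omega1),\ldots,$ \textsc{Batch}$(b+1,\omega k)$\\
Make the calls of the batch $(b,\omega)$ from the returned solutions}
\Else{
Write $b=c_{i+1}$ and run \textsc{Batch}$(a_{i+1},\omega)$\\
Generate the other rows of its tree depth first, keeping only the current branch and the finished leaves}
\Return the batch $(b,\omega)$, discarding all other solutions generated here
\end{algorithm}

The full algorithm runs \textsc{Batch}$(\mu,\emptyset)$ and combines the resulting $k^\mu$ solutions in a complete $k$-ary tree.

\begin{lemma}\label{lem:memory}
The batch algorithm makes each of its calls once and has memory $O(Dk^\mu)$.
\end{lemma}
\begin{proof}
Every batch is requested exactly once, and every row is generated once. The recursion has at most $D$ levels, each holding at most $k+1$ batches. At most one tree of rows is being traversed at any time, which takes at most $(\mu+2)k^\mu$ further slots. Finally, $\mu\le D$.
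\end{proof}

\section{Optimal Success Probability}\label{sec:opt}

Consider any decaying model. Put $z_m=1$ for $m\le0$. For $m\ge1$, define
\begin{equation}\label{eq:rec}
z_m=\inf_{j\ge0}z_{m,j},\qquad z_{m,0}=1-g(0),\qquad
z_{m,j}=\frac{1-f(j)}{1-(f(j)-g(j))\prod_{i=1}^{j-1}z_{m-i}}\quad(j\ge1),
\end{equation}
where $0/0=1$. All these numbers lie in $[0,1]$.

\begin{theorem}[Optimality of the stack algorithm]\label{thm:exact}
For every decaying model and every $m\ge1$, the supremum of the success probabilities of algorithms with memory at most $m$ is $1-z_m$. It is approached by stack algorithms.
\end{theorem}
\begin{proof}
\underline{Upper bound.} Clearing denominators in \eqref{eq:rec} shows that, for all $l\ge1$ and $j\ge0$,
\begin{equation}\label{eq:bellman}
z_l\le1-f(j)+(f(j)-g(j))\prod_{i=0}^{j-1}z_{l-i}.
\end{equation}
Let $U_s=\prod_{i=0}^{s-1}z_{m-i}$, which is non-increasing in $s\ge0$. Fix an algorithm with memory at most $m$. We prove by induction on $t$ that $u(X)\ge U_{|X|}$ for all $X\subseteq M_t$. This is trivial for $t=0$.

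Let $t\ge1$. If $t\notin X$, then $X\subseteq M_{t-1}$ and we are done. Otherwise put $Y=X\setminus\{t\}$, $s=|Y|$ and $j=|S_t|$. Both $Y$ and $Y\cup S_t$ are subsets of $M_{t-1}$. The memory bound gives $m-s\ge1$, so \eqref{eq:bellman} applies with $l=m-s$. Together with \eqref{eq:dual}, it yields
\[
u(X)\ge(1-f(j))U_s+(f(j)-g(j))U_{s+j}\ge U_s\,z_{m-s}=U_{s+1}.
\]
Taking $X=M_n$ shows that the algorithm fails with probability at least $z_m$.

\underline{Lower bound.} We show by induction on $m$ that $k_1,\ldots,k_m$ can be chosen so that, for all $l\le m$, the limit $\lim_{L\to\infty}y_{L,l}$ exists and is arbitrarily close to $z_l$. Choose $k_m=j$ with $z_{m,j}$ close to $z_m$. A zero denominator gives $z_{m,j}=1\ge z_{m,0}$, so we may assume that $j=0$ or that the denominator is positive.

If $j=0$, then $y_{L,m}=z_{m,0}$. Otherwise \eqref{eq:stack} reads $y_{L,m}=1-f(j)+\gamma_L\,y_{L-1,m}$. By induction, we can make $\gamma_L$ converge to a number $\gamma$ arbitrarily close to $(f(j)-g(j))\prod_{i=1}^{j-1}z_{m-i}<1$. Then $y_{L,m}$ converges to $(1-f(j))/(1-\gamma)$, which is arbitrarily close to $z_{m,j}$.
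\end{proof}

\section{Convergence Analysis}\label{sec:conv}

Throughout this section we fix a regular model. Let $N(\eps,m)$ be the least number of calls of an algorithm with error at most $\eps$ and memory at most $m$, or $\infty$ if there is none. Write $\Lambda=\log(1/\eps)$, and define
\[
T(\eps,s)=\sup_{j\in\mathbb{Z}_{\ge1}}\ \eps^{-(1-r^j)/\alpha}\,s^{-(j-1+r-r^j)}\qquad(s\ge1).
\]
For $s<1$, put $T(\eps,s)=T(\eps,1)=\eps^{-1/\alpha}$. The function $T$ is non-increasing in $s$.

\begin{theorem}[Trade-off between calls and memory]\label{thm:tradeoff}
There is a constant $C$ such that the following holds for all sufficiently small $\eps$. If $m\le\Lambda/\log(1/\rho)-C$, then $N(\eps,m)=\infty$. If $m\ge\Lambda/\log(1/\rho)+C$, then
\[
\Lambda^{-C}\,T(\eps,\Lambda^{C}m)\;\le\;N(\eps,m)\;\le\;\Lambda^{C}\,T(\eps,\Lambda^{-C}m).
\]
\end{theorem}

We prove the upper bounds in Sections~\ref{sec:convstack} and~\ref{sec:convbatch}, and the lower bound in Sections~\ref{sec:collisions} and~\ref{sec:lower}. Both directions use the following notation. Let $\kappa=\lceil5\lg\Lambda\rceil$. For a number $H>0$, to be chosen near $\lg(1/\eps)/\alpha$, put
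\[
h(a)=(1-r)(H-a),\qquad \psi(a)=a+h(a).
\]
The map $\psi$ has slope $r$ and fixed point $H$. Its iterates satisfy $h(\psi^j(a))=r^jh(a)$, and
\begin{equation}\label{eq:psi}
\beta\psi(a)-(1+\alpha)a=\alpha H.
\end{equation}
For $\mu>0$, let $\Phi(H,\mu)=\max_{j\ge1}\Phi_j$, where
\[
\Phi_j=\psi^j(\mu)-(j-1+r)\mu=(1-r^j)H-(j-1+r-r^j)\mu.
\]
Then $\lg T(\eps,k^\mu)=\Phi(\lg(1/\eps)/\alpha,\mu)$, and $\Phi$ is $1$-Lipschitz in $H$. Moreover,
\begin{equation}\label{eq:increments}
\Phi_1=h(0),\qquad \Phi_{j+1}-\Phi_j=r^jh(\mu)-\mu.
\end{equation}

\subsection{Convergence analysis of the stack algorithm}\label{sec:convstack}

Let $y_j=G^j(1)$, where $G^j$ is the $j$-th iterate of $G$.

\begin{lemma}\label{lem:linear}
The product $K=\prod_{j\ge0}(y_j/z)^{k-1}$ is finite. There is a convex non-decreasing function $\chi$ on $[z,1]$ with $\chi(G(y))=\lambda\chi(y)$ and $y-z\le\chi(y)\le K$. In particular, $y_j-z\le K\lambda^j$.
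\end{lemma}
\begin{proof}
On $[z,1]$, the convex map $G$ lies below its chord, whose slope is $(1-p-z)/(1-z)<1$. So $y_j$ decreases to $z$ geometrically, and $K<\infty$. Convexity also gives
\[
\lambda(y-z)\le G(y)-z\le G'(y)(y-z)=\lambda(y/z)^{k-1}(y-z).
\]
Hence the convex non-decreasing functions $\lambda^{-j}(G^j(y)-z)$ increase with $j$ and are bounded by $K$. Let $\chi$ be their limit.
\end{proof}

\begin{proposition}\label{prop:stack}
With all context sizes equal to $k$, \textsc{Stack}$(L,m)$ makes at most $2k^L$ calls and has error at most $K(\lambda^L+\rho^m)$. Every algorithm with memory at most $m$ has error at least $z\delta\rho^{m+k}$.
\end{proposition}
\begin{proof}
\underline{Upper bound.} The calls form a subtree of the complete $k$-ary tree of depth $L$. All $y_{L,m}$ lie in $[z,1]$ by \eqref{eq:product}. For $L,m\ge1$, let $\bar y$ be the mean of $y_{L-1,m-i}$ over $0\le i<k$. By \eqref{eq:stack} and the AM--GM inequality, $y_{L,m}\le G(\bar y)$. By convexity of $\chi$,
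\[
\chi(y_{L,m})\le\lambda\chi(\bar y)\le\theta\sum_{i=0}^{k-1}\chi(y_{L-1,m-i}).
\]
The function $K(\lambda^L+\rho^m)$ satisfies this recurrence with equality. It is at least $K$ when $L=0$ or $m\le0$. By induction on $L$, it bounds $\chi(y_{L,m})$, and hence $y_{L,m}-z$.

\underline{Lower bound.} Let $\xi_m=z_m/z-1$. This is non-negative by Theorem~\ref{thm:exact} and \eqref{eq:product}, and it is at least $\delta$ for $m\le0$. For $m,j\ge1$,
\[
z_{m,j}=1-f(j)+(f(j)-g(j))\,z_{m,j}\prod_{i=1}^{j-1}z_{m-i}\ge1-f(j)+(f(j)-g(j))z^j.
\]
The outer inequality also holds for $j=0$. By \eqref{eq:gap}, either $\xi_m\ge\delta$ or $z_m=z_{m,k}$. In the second case $\xi_m=\theta\big(\prod_{i=0}^{k-1}(1+\xi_{m-i})-1\big)$, so $(1-\theta)\xi_m\ge\theta\sum_{i=1}^{k-1}\xi_{m-i}$. Induction and the definition of $\rho$ give $\xi_m\ge\delta\rho^{m+k}$ for all $m\ge-k$. Now apply Theorem~\ref{thm:exact}.
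\end{proof}

This proves the first assertion of Theorem~\ref{thm:tradeoff}. It also gives $N(\eps,m)=O(\eps^{-1/\alpha})$ for $m\ge\Lambda/\log(1/\rho)+C$, which proves the upper bound when $m<\Lambda^2$.

\subsection{Convergence analysis of the batch algorithm}\label{sec:convbatch}

Let $1\le\mu\le\lceil h(0)\rceil$ be an integer. We use the expiry function
\[
e(d)=d+\max(\mu,\lceil h(d)\rceil).
\]
It satisfies \eqref{eq:expiry}, because $h$ has slope in $(-1,0)$. It also satisfies $e(d)\ge\psi(d)$. Let $D$ be the first $a_i$ that is at least $H$. Then $D\le H+\mu$, since $a<H$ implies $\psi(a)<H$.

\begin{lemma}\label{lem:error}
The batch algorithm has error $O(Dk^{-\alpha H})$.
\end{lemma}
\begin{proof}
A call with context size $k$ can be simulated by drawing an independent \emph{type}. With probability $p$ the type is \textsf{yes} and the solution is correct. With probability $1-q$ it is \textsf{no} and the solution is wrong. With probability $q-p$ it is \textsf{copy}, and the solution is correct exactly when the context contains a correct solution.

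Give independent types to all words as well. A word is \emph{reached} if all its proper prefixes have type \textsf{copy}. Let $\calE_b$ be the event that no reached word of length less than $b$ has type \textsf{yes}. Conditioning on the type of the empty word shows that $\Pr[\calE_b]=y_b$.

We couple the two experiments in order of increasing length. Up to, but excluding, the first length at which two reached words are equivalent, the call $[w]$ takes the type of the reached word $w$. We stop at length $D$ at the latest, and all other calls use fresh randomness. A \textsf{yes} among the coupled calls makes the output correct. So if the algorithm fails, then either $\calE_D$ holds, or for some $b\le D$ the event $\calE_b$ holds and two distinct equivalent words of length $b$ are reached.

Fix distinct words $w,w'$ of length $b$ that first differ at position $d$. Together they have $2b-d$ proper prefixes, at most two of each length, and all must have type \textsf{copy}. Each of these prefixes has $k-1$ children that are prefixes of neither word, except for one prefix that has $k-2$. For $\calE_b$ to hold, the subtree of such a child of length $l$ must satisfy its own copy of $\calE_{b-l}$. These events are independent, and $y_{b-l}\ge z$. Therefore
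\[
\Pr[\calE_b\text{ holds and }w,w'\text{ are reached}]\le z^{-1}K^2\,\theta^{2b-d}.
\]

Let $d'$ be the last position at which the words differ. If they are equivalent, then $b\ge e(d')\ge\psi(d')$. There are at most $k^{b+d'-d+1}$ pairs with given $b,d,d'$. Since $\theta=k^{-1-\alpha}$, the error is at most
\[
y_D-z+O\Bigg(\sum_{d'=1}^{D}\ \sum_{d\le d'}\ \sum_{b\ge\psi(d')}k^{-\beta b+d'+\alpha d}\Bigg).
\]
The two inner sums are geometric. By \eqref{eq:psi}, they contribute $O(k^{-\alpha H})$ for each $d'$. Finally, $y_D-z\le K\lambda^D\le Kk^{-\alpha H}$.
\end{proof}

\begin{lemma}\label{lem:calls}
The batch algorithm makes $O(Dk^{\Phi(H,\mu)})$ calls.
\end{lemma}
\begin{proof}
It suffices to show that at most $\Phi(H,\mu)+O(1)$ positions are remembered at any length $b$. For $d\ge0$, let
\[
W(d)=\max(\mu,\lceil h(d)\rceil)+\#\{\text{free positions in }[d]\}.
\]
Take the least $d\ge1$ with $e(d)>b$. All block positions before $d$ are forgotten at length $b$, and $b-(d-1)\le e(d)-d$. So at most $W(d)$ positions are remembered.

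We have $W(d)\le W(d-1)$ if $d$ lies in a block, and $W(d)\ge W(d-1)$ if $d$ is free. It therefore suffices to bound
\[
W(c_i)=\max\big(a_i,\lceil\psi(c_i)\rceil\big)-i\mu.
\]
Let $i_0$ be the least index with $h(a_{i_0})\le\mu$. There are no free positions after $c_{i_0}$, so we may assume $i\le i_0$. For $l<i_0$ we have $a_{l+1}=\lceil\psi(a_l)\rceil$, and hence $a_i\le\psi^i(\mu)+1/(1-r)$. It follows that
\[
\psi(c_i)-i\mu=\psi(a_i)-(i+r)\mu\le\Phi_{i+1}+O(1).
\]
Likewise $a_i-i\mu\le\Phi_i+O(1)$ for $i\ge1$, and $a_0=\mu\le\Phi_1+1$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tradeoff}]
It remains to treat $m\ge\Lambda^2$. Choose
\[
H=\frac{\lg(1/\eps)+\kappa}{\alpha},\qquad \mu'=\lfloor\lg(m/\Lambda^{3/2})\rfloor,\qquad \mu=\min(\mu',\lceil h(0)\rceil).
\]
For small $\eps$ we have $\mu\ge1$, $k^{\mu'}\ge m/\Lambda^2$ and $D=O(\Lambda)$. The memory is $O(m/\sqrt\Lambda)$ by Lemma~\ref{lem:memory}, and the error is $O(\eps/\Lambda^4)$ by Lemma~\ref{lem:error}. These are at most $m$ and $\eps$, respectively.

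If $\mu<\mu'$, then $\mu\ge h(0)$, and \eqref{eq:increments} gives $\Phi(H,\mu)=h(0)=\Phi(H,\mu')$. So in all cases, Lemma~\ref{lem:calls} bounds the number of calls by
\[
O\big(\Lambda\, k^{\Phi(H,\mu')}\big)\le\Lambda^{O(1)}\,T(\eps,m/\Lambda^2).\qedhere
\]
\end{proof}

\subsection{Accurate algorithms have few collisions}\label{sec:collisions}

We now consider an arbitrary algorithm $(S_1,\ldots,S_n)$ and unfold it into a tree. Define a partial map $\pi$ from words over $[k]$ to calls. The empty word maps to $n$. If $\pi(w)$ is defined and $|S_{\pi(w)}|=k$, then $\pi(wi)$ is the $i$-th entry of $S_{\pi(w)}$.

A word $w$ with $\pi(w)$ defined is \emph{terminal} if $|S_{\pi(w)}|\ne k$. For $a<|w|$, it is \emph{$a$-ambiguous} if a different word has the same length, the same first $a$ letters and the same image under $\pi$.

\begin{lemma}\label{lem:collision}
Suppose the algorithm has error at most $\eps$. A uniformly random word of length $b$ is terminal with probability $O(\eps k^{\alpha b})$. For each $a<b$, it is $a$-ambiguous with probability $O(\eps k^{\beta b-(1+\alpha)a})$.
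\end{lemma}
\begin{proof}
Declare each word \emph{open} independently with probability $\theta$. A word is \emph{active} if all its proper prefixes are open. A \emph{defect} is an active terminal word, or a pair of distinct active words with the same image.

\underline{Defects cause error.} We explore the active words, maintaining a set $\calW$ of words with distinct images. Initially $\calW$ contains only the empty word. While $\calW$ is non-empty, take the word $w\in\calW$ with the largest image $t$. If $w$ is terminal, abort. Otherwise remove $w$ and reveal whether it is open. If it is, add its $k$ children, and abort if the images are no longer distinct.

Let $\eta(X)=u(X)z^{-|X|}-1$, which is non-negative by \eqref{eq:product}. Consider a step that begins with $X=\pi(\calW)$, and let $Y=X\setminus\{t\}$. If $w$ is terminal, then \eqref{eq:dual}, \eqref{eq:gap} and \eqref{eq:product} give $\eta(X)\ge\delta$. Otherwise \eqref{eq:dual} becomes
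\[
\eta(X)=(1-\theta)\,\eta(Y)+\theta\,\big(u(Y\cup S_t)\,z^{-|Y|-k}-1\big).
\]
The last bracket equals $\eta(Y\cup S_t)$ if adding the children keeps the images distinct. If not, it is at least $1/z-1\ge\delta$. By induction on $\max X$, the probability of eventually aborting from this state is at most $\eta(X)/\delta$. Initially $\eta(\{n\})\le\eps/z$.

An exploration that does not abort removes every active word, with strictly decreasing images, and meets no terminal word. So a defect exists with probability $O(\eps)$.

\underline{Counting.} Consider a family of disjoint subsets of $[k]^b$, each consisting of one terminal word or of two words with the same image. Let $R$ count the members of the family all of whose words are active.

Condition on one member being active, that is, on the proper prefixes of its words being open. At most $2k^{b-l}$ words of length $b$ have their longest prefix among these at length $l$. Each such word is active with conditional probability $\theta^{b-1-l}$. So for $b\ge1$, the conditional expectation of $R$ is at most
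\[
\sum_{l=0}^{b-1}2k^{b-l}\theta^{b-1-l}\le\frac{2k}{1-\lambda}.
\]
For $b=0$ we have $R\le1$. Thus $\E[R^2]=O(\E[R])$, and the Cauchy--Schwarz inequality gives $\E[R]=O(\Pr[R>0])=O(\eps)$.

A single word is active with probability $\theta^b$, so $O(\eps\theta^{-b})$ words of length $b$ are terminal. Next, suppose that $Q$ words of length $b$ are $a$-ambiguous. Grouping them by image and first $a$ letters gives groups of size at least two. These groups contain at least $Q/3$ disjoint pairs. Each pair is active with probability at least $\theta^{2b-a}$, so $Q=O(\eps\theta^{-(2b-a)})$. Dividing both counts by $k^b$ proves the lemma.
\end{proof}

\subsection{Optimality of the batch algorithm}\label{sec:lower}

Fix an algorithm with $n$ calls, memory at most $m$ and error at most $\eps$. Since $T\le\eps^{-1/\alpha}$, we may assume $n\le\eps^{-1/\alpha}$. In this subsection,
\[
H=\frac{\lg(1/\eps)-\kappa}{\alpha},\qquad \mu=\lceil\lg m\rceil+\kappa+1.
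\]
A pair of integers $0\le a<b$ is \emph{short} if $b\le\psi(a)$. The next lemma is the only place where we use the memory bound.

\begin{lemma}\label{lem:scales}
Let $\eps$ be sufficiently small, and let $1\le D\le H$ be an integer. There are integers $t_1,\ldots,t_D\in[0,\lg n]$ such that, with $\ell_a=\max_{a<b\le D}t_b$, every short pair $(a,b)$ with $b\le D$ satisfies
\begin{align}
\ell_a&\ge b-a-\kappa-1,\label{eq:time}\\
t_b&\le\ell_a+\mu-(b-a).\label{eq:space}
\end{align}
\end{lemma}
\begin{proof}
For a call $v$ and integers $0\le t\le\ell\le\lg n$, define
\[
I(v,\ell)=[n]\cap[v-k^{\ell+1},v-1],\qquad
B(v,\ell,t)=\bigcup_{\tau\in I(v,\ell),\ k^t\mid\tau}M_\tau.
\]
These sets have at most $k^{\ell+1}$ and $mk^{\ell+1-t}$ elements, respectively.

Choose a uniformly random word of length $D$, and let $V_b$ be the image of its prefix of length $b$. We claim that, with positive probability, no prefix is terminal and every short pair $(a,b)$ with $b\le D$ has the following properties.
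\begin{enumerate}
\item[(i)] The prefix of length $b$ is not $a$-ambiguous.
\item[(ii)] Every set $I(V_a,\ell)$ or $B(V_a,\ell,t)$ that contains $V_b$ has more than $k^{b-a-\kappa}$ elements.
\end{enumerate}
By Lemma~\ref{lem:collision} and \eqref{eq:psi}, a given prefix is terminal, or a given short pair violates (i), with probability $O(\eps k^{\alpha H})=O(k^{-\kappa})$. For (ii), fix $a,b,\ell,t$ and condition on the first $a$ letters. This determines the set in question. Each of its elements is the image of at most one continuation to length $b$ that is not $a$-ambiguous. So the probability that (i) holds while this set violates (ii) is at most $k^{-\kappa}$. There are $O(\Lambda^4)$ events in total, and $k^{-\kappa}\le\Lambda^{-5}$. This proves the claim.

Fix such a word, so that $n=V_0>V_1>\cdots>V_D$. Let $t_b$ be the largest $t$ such that $[V_b,V_{b-1}-1]$ contains a multiple of $k^t$. The interval $[V_D,V_a-1]$ contains no multiple of $k^{\ell_a+1}$, so its integers lie in $I(V_a,\ell_a)$. In particular $V_b\in I(V_a,\ell_a)$, and (ii) gives \eqref{eq:time}.

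Let $\tau\in[V_b,V_{b-1}-1]$ be a multiple of $k^{t_b}$. Solution $V_b$ exists at time $\tau$ and is used by the later call $V_{b-1}$, so $V_b\in M_\tau$. Hence $V_b\in B(V_a,\ell_a,t_b)$. Now (ii) gives $mk^{\ell_a+1-t_b}>k^{b-a-\kappa}$, which implies \eqref{eq:space}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:tradeoff}]
Let $J$ be the number of integers $j\ge1$ with $r^jh(\mu)>\mu$. By \eqref{eq:increments}, $\Phi(H,\mu)=\Phi_{J+1}$. In analogy with the batch algorithm, put
\[
a_0=\mu,\qquad a_{i+1}=\lfloor\psi(a_i)\rfloor,\qquad c_i=a_i-\mu,\qquad D=\lfloor\psi(c_J)\rfloor.
\]
Then $\psi^i(\mu)-1/(1-r)\le a_i\le\psi^i(\mu)$.

If $J=0$, then $c_J=0<D\le H$ for small $\eps$. If $J\ge1$, then $h(a_i)\ge r^ih(\mu)>\mu$ for all $i\le J$, so $0=c_0<\cdots<c_J<H$. Since $\mu>\kappa$ is large, we also have
\[
h(c_J)=h(a_J)+(1-r)\mu\ge\mu+1,
\]
and again $c_J<D\le H$. In this second case, every pair $(a,a+\mu+1)$ within $[0,D]$ is short. For $a\le c_J$ this holds because $h$ decreases, and for $a>c_J$ because $\psi(a)\ge D$.

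Apply Lemma~\ref{lem:scales} with this $D$, and note that $\ell_a$ is non-increasing in $a$. We claim that
\begin{equation}\label{eq:step}
\ell_{c_{i+1}}\le\ell_{c_i}+\mu-(c_{i+1}-c_i)\qquad(0\le i<J).
\end{equation}
Choose $b$ with $c_{i+1}<b\le D$ and $t_b=\ell_{c_{i+1}}$. If $b>c_{i+1}+\mu$, then \eqref{eq:space} for the short pair $(b-\mu-1,b)$ gives $t_b\le\ell_{c_{i+1}}-1$, a contradiction. So $b\le c_{i+1}+\mu$. Now let $a=b-(c_{i+1}-c_i)$. Then $c_i<a\le a_i$, and
\[
b-a=\lfloor h(a_i)\rfloor\le h(a).
\]
Thus $(a,b)$ is short. Since $\ell_a\le\ell_{c_i}$, inequality \eqref{eq:space} gives \eqref{eq:step}.

Summing \eqref{eq:step} gives $\ell_{c_J}\le\lg n+J\mu-c_J$. On the other hand, \eqref{eq:time} for the short pair $(c_J,D)$ gives $\ell_{c_J}\ge D-c_J-\kappa-1$. Therefore
\[
\lg n\ge D-J\mu-\kappa-1\ge\psi^{J+1}(\mu)-(J+r)\mu-\kappa-O(1)=\Phi(H,\mu)-\kappa-O(1).
\]
Finally, $k^\kappa=O(\Lambda^5)$, $k^\mu=O(\Lambda^5m)$ and $\Phi(H,\mu)\ge\lg T(\eps,k^\mu)-\kappa/\alpha$. Hence $n\ge\Lambda^{-C}T(\eps,\Lambda^Cm)$ for a suitable $C$.
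\end{proof}

\begin{corollary}
Fix $\sigma\ge0$, and let $m=\eps^{-\sigma+o(1)}$ with $m\ge\Lambda/\log(1/\rho)+C$. Then $N(\eps,m)=\eps^{-\nu(\sigma)+o(1)}$, where
\[
\nu(\sigma)=\frac1\beta+\sum_{j\ge1}\max\Big(0,\ \frac{r^j(1-\alpha\sigma)}{\beta}-\sigma\Big).
\]
The function $\nu$ is convex and piecewise linear, with breakpoints $\sigma_j=r^j/(\beta+\alpha r^j)$ for $j\ge1$. It equals the branching exponent $1/\alpha$ exactly when $\sigma=0$. It attains its minimum $1/\beta$ exactly when $\sigma\ge\sigma_1$.
\end{corollary}
\begin{proof}
By \eqref{eq:increments} and $1-r=\alpha/\beta$, we have $T(\eps,\eps^{-\sigma})=\eps^{-\nu(\sigma)}$. The series converges uniformly, so $\nu$ is continuous on $[0,\infty)$. Now apply Theorem~\ref{thm:tradeoff}.
\end{proof}

\section{Uniform Model}\label{sec:uniform}

Consider the uniform model with $0<p<q<1$. For $m\le k$, the sliding window of length $m$ always passes the $m$ newest solutions to the oracle, so it has memory $m$. By \cite[Section~6]{ATT}, its success probability converges to
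\begin{equation}\label{eq:window}
\left(\frac{1-(1-q)^m}{q}+\frac{(1-q)^m}{p}\right)^{-1}=\frac{pq}{p+(q-p)(1-q)^m}.
\end{equation}
Its entire gap to the unrestricted optimum is forced by its memory.

\begin{corollary}[Optimality of the sliding window]
For $1\le m\le k$, no algorithm with memory at most $m$ has success probability larger than \eqref{eq:window}.
\end{corollary}
\begin{proof}
In \eqref{eq:rec} we have $z_{m,k}\le\cdots\le z_{m,1}\le1-p$, and all other candidates equal $1-p$. So $z_m=z_{m,k}$. Put $Q_m=1/(z_1\cdots z_m)$ and $Q_0=1$. For $m\le k$, the recursion becomes $(1-q)Q_m=Q_{m-1}-(q-p)$. Its solution is $Q_m=(q-p+p(1-q)^{-m})/q$. Then $1-z_m=1-Q_{m-1}/Q_m$ equals \eqref{eq:window}, and Theorem~\ref{thm:exact} applies.
\end{proof}

\section{Exponentially and Polynomially Decaying Models}\label{sec:decay}

In these models, $g(0)=p$ and $g(j)=0$ for $j\ge1$. For $j\ge1$, exponential decay has $f(j)=q^{j-1}$ and polynomial decay has $f(j)=j^{-q}$. We fix $q\in(1/2,1)$ in the first case and $q\in(0,1)$ in the second. In both cases $\phi=f(2)$ lies in $(1/2,1)$.

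Under polynomial decay, depth $O(\log\log(1/p))$ suffices for constant success probability \cite[Section~7]{ATT}. There is no such saving in memory.

\begin{corollary}
In both models, the optimal success probability $x_m=1-z_m$ with memory $m$ satisfies
\[
\left(\frac{\phi}{2\phi-1}+\frac1p\Big(\frac{1-\phi}{\phi}\Big)^{m-1}\right)^{-1}\le x_m\le\frac{p}{(1-\phi)^m}.
\]
Hence, as $p\to0$, any fixed success probability in $(0,2-1/\phi)$ takes memory $\Theta(\log(1/p))$.
\end{corollary}
\begin{proof}
We have $1-z_{m,0}=p$ and $1-z_{m,1}=0$. For $j\ge2$, write $P=\prod_{i=1}^{j-1}z_{m-i}$. Since $f(j)\le\phi$,
\[
1-z_{m,j}=\frac{f(j)(1-P)}{1-f(j)P}\le\frac{\phi}{1-\phi}\,(x_1+\cdots+x_{m-1}).
\]
Let $\Sigma_m=p+x_1+\cdots+x_m$. As $\phi/(1-\phi)>1$, we get $x_m\le\frac{\phi}{1-\phi}\Sigma_{m-1}$. So $\Sigma_m\le\Sigma_{m-1}/(1-\phi)$, which proves the upper bound.

For $m\ge2$, the choice $j=2$ gives $1/x_m\le1+\frac{1-\phi}{\phi}\cdot\frac1{x_{m-1}}$. Iterating this from $x_1\ge p$ proves the lower bound.
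\end{proof}

\section{Conclusion}

In regular models, memory plays two roles. A logarithmic amount makes a target error attainable, and no solution has to be shared between calls for this. Further memory allows distant parts of the computation to share calls, at the exchange rate given by Theorem~\ref{thm:tradeoff}.

\paragraph{Future work.} Our trade-off leaves polylogarithmic factors open. It also assumes $g(k)>0$, which excludes the two models of Section~\ref{sec:decay}. For them we know the exact optimum for each memory size, but not the number of calls needed to approach it.

\paragraph{Limitations.} We count stored solutions rather than tokens, and our algorithms are tuned to a known model. As in \cite{ATT}, scores are binary and hidden from the algorithm. A verifier, or the ability to compare two answers, could change the results. We have not tested the algorithms on language models.

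\begin{thebibliography}{BCG{\etalchar{+}}25}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[ABG26]{CaT} A. Azarmehr, S. Behnezhad, and A. Ghafari. Caterpillar of Thoughts: The optimal test-time algorithm for large language models. arXiv:2603.22784, 2026.

\bibitem[BCG+25]{ATT} M. Bateni, V. Cohen-Addad, Y. Gu, S. Lattanzi, S. Meierhans, and C. Mohri. Algorithmic thinking theory. arXiv:2512.04923, 2025.

\bibitem[Har78]{Harris} T. E. Harris. Additive set-valued Markov processes and graphical methods. \emph{Annals of Probability}, 6, 1978.

\bibitem[HMP06]{HMP} S. Hoory, A. Magen, and T. Pitassi. Monotone circuits for the majority function. In \emph{APPROX--RANDOM}, 2006.

\bibitem[Koe84]{Koenigs} G. Koenigs. Recherches sur les int\'egrales de certaines \'equations fonctionnelles. \emph{Annales scientifiques de l'\'Ecole Normale Sup\'erieure}, 1884.

\bibitem[MMP18]{MMP} A. Makur, E. Mossel, and Y. Polyanskiy. Broadcasting on random directed acyclic graphs. arXiv:1811.03946, 2018.

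\bibitem[MS56]{MS} E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. \emph{Journal of the Franklin Institute}, 262, 1956.

\bibitem[PD06]{PD} M. P\u{a}tra\c{s}cu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. \emph{SIAM Journal on Computing}, 35, 2006.

\bibitem[PPV16]{PPV} C. Papadimitriou, S. Petti, and S. Vempala. Cortical computation via iterative constructions. arXiv:1602.08357, 2016.

\bibitem[Set75]{Sethi} R. Sethi. Complete register allocation problems. \emph{SIAM Journal on Computing}, 4, 1975.

\bibitem[SU70]{SU} R. Sethi and J. D. Ullman. The generation of optimal code for arithmetic expressions. \emph{Journal of the ACM}, 17, 1970.

\bibitem[Val84]{Val} L. G. Valiant. Short monotone formulae for the majority function. \emph{Journal of Algorithms}, 5, 1984.

\bibitem[Ven+25]{RSA} S. Venkatraman et al. Recursive self-aggregation unlocks deep thinking in large language models. arXiv:2509.26626, 2025.

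\bibitem[ZGZ+26]{Harness} Z. Zhao, X. Guo, J. Zhang, et al. Harnessing LLMs as agents: What does it cost? arXiv:2610.02488, 2026.

\end{thebibliography}

\end{document}
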